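# A sharp step size condition for sequential viscosity approximation of inconsistent split feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a projected viscosity method with weights $\alpha_n\to0$, $\sum\alpha_n=\infty$, and steps $\beta_n\to0$, $\alpha_n=o(\beta_n)$. Finitely many inverse strongly monotone operators are applied one at a time, each once per sweep, in any order. They need not have a common zero, but the variational inequality for their sum must be solvable. We prove that the method converges in norm to the viscosity solution for all such problems in Hilbert spaces if and only if $\beta_n^3=o(\alpha_n)$ in an averaged sense. Three fixed circular cones in $\mathbb R^3$ give the necessity. For inverse strongly monotone operators of Hölder order $\theta<1$ the exponent is $2+\theta$. For a single such operator, or for operators with a common feasible zero, the exponent $2/(1-\theta)$ suffices and cannot be raised. No additional condition is needed for finite dimensional split feasibility problems whose sets are given by finitely many convex analytic inequalities and whose least squares solution set is nonempty and bounded.

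**Keywords:** Hilbert space, inverse strongly monotone operator, split feasibility problem, underrelaxation, viscosity approximation.

**2020 MSC:** 47H05, 47J25, 90C25.

## 1. Introduction and Preliminaries

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $C\subset D\subset H$. We use the standard inequalities
$$\langle x-P_Cx,\,y-P_Cx\rangle\le0,\qquad x\in H,\ y\in C,\tag{1.1}$$
$$\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle,\qquad x,y\in H,\tag{1.2}$$
where $P_C$ is the metric projection. We call $f:C\to H$ a *Meir–Keeler contraction* if each $\epsilon>0$ admits $\delta>0$ such that $\|f(x)-f(y)\|<\epsilon$ whenever $\|x-y\|<\epsilon+\delta$. A self-mapping of $C$ with this property has exactly one fixed point [15].

Let $\theta\in(0,1]$ and $q=1+1/\theta$. We call $G:D\to H$ *inverse strongly monotone of order $\theta$* if, for some $\nu>0$,
$$\langle Gx-Gy,x-y\rangle\ge\nu\|Gx-Gy\|^q,\qquad x,y\in D.\tag{1.3}$$
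Order $1$ is the usual notion. Such an operator is monotone and $\theta$-Hölder continuous. Every $\theta$-Hölder gradient of a convex function on $H$ satisfies (1.3); see [3, Chapter 18].

The split feasibility problem [6], in its multiple-sets form [7], asks for $x\in C$ with $A_ix\in Q_i$ for $i=1,\dots,m$. Here $A_i:H\to H_i$ is a bounded linear operator into a Hilbert space, and $Q_i\subset H_i$ is nonempty, closed and convex. When the constraints conflict, one looks for a point of the least squares solution set
$$\Gamma=\operatorname*{argmin}_{x\in C}\varphi(x),\qquad \varphi(x)=\frac12\sum_{i=1}^m\operatorname{dist}(A_ix,Q_i)^2.\tag{1.4}$$
We have $\nabla\varphi=\sum_iA_i^*(I-P_{Q_i})A_i$. Each summand is inverse strongly monotone of order $1$, because $I-P_{Q_i}$ is firmly nonexpansive.

Viscosity approximation is due to Moudafi [18], and Suzuki [21] extended it to Meir–Keeler contractions. Maingé [13] combined it with vanishing steps, so that no operator norm has to be known. Yang and Zhang [22, Theorem 2.1] considered
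$$x_{n+1}=P_C[\alpha_nf(x_n)+(1-\alpha_n)(x_n-\beta_nFx_n)]\tag{1.5}$$
for a contraction $f$ and one operator $F$ of order $1$ having a zero in $C$. Their theorem gives norm convergence when $\{\alpha_n\},\{\beta_n\}\subset(0,1]$ satisfy

(i) $\alpha_n\to0$ and $\beta_n\to0$;

(ii) $\sum_{n}\alpha_n=\infty$;

(iii) $\alpha_n=o(\beta_n)$.

For one Lipschitz gradient and a decreasing regularization parameter, May [14] needs no zero in $C$. For nonsmooth convex functions, Maingé [12] uses square summable steps.

In image reconstruction the constraints are usually processed one after another. Given $F_1,\dots,F_m:D\to H$, $x_1\in C$, and arbitrary permutations $\pi_n$ of $\{1,\dots,m\}$, we therefore study
$$\begin{cases}y_n^0=x_n,\qquad y_n^j=y_n^{j-1}-\beta_nF_{\pi_n(j)}y_n^{j-1}\quad(j=1,\dots,m),\\[2pt] x_{n+1}=P_C[\alpha_nf(x_n)+(1-\alpha_n)y_n^m].\end{cases}\tag{1.6}$$
The first line is called a *sweep*. We assume that $y_n^0,\dots,y_n^{m-1}\in D$, which is automatic if $m=1$ or $D=H$. For $m=1$, (1.6) is (1.5).

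Censor, Eggermont and Gordon [5] showed that strong underrelaxation of cyclic projections leads to least squares solutions of linear systems. De Pierro [10] conjectured similar behavior for general convex sets; see the survey [8]. Cominetti, Roshchina and Williamson [9] found three convex sets in $\mathbb R^3$ whose limit cycles do not converge as the relaxation tends to zero. This leaves the question of which vanishing steps are safe. The standard results on iterates of incremental methods, with or without regularization, use square summable steps [2, 4].

Given $\{\alpha_n\}\subset(0,1]$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$, we call a nonnegative sequence $\{d_n\}$ *negligible* if for each $\eta>0$ there is $N$ such that
$$\sum_{k=l}^nd_k\le\eta\Big(1+\sum_{k=l}^n\alpha_k\Big),\qquad n\ge l\ge N.\tag{1.7}$$
Summable sequences and sequences that are $o(\alpha_n)$ are negligible, and so are finite sums of negligible sequences.

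We extend the theorem of [22] to operators of any order $\theta\in(0,1]$, to solvable variational inequalities without a feasible zero, and to the scheme (1.6). The only addition to (i)–(iii) is that a power of $\beta_n$ be negligible, and this addition is void in the setting of [22]. We show that each exponent is sharp. For problem (1.4) with $\Gamma\ne\emptyset$ and under (i)–(iii), convergence for all data is equivalent to the negligibility of $\{\beta_n^3\}$.

Our upper estimate uses two known devices. The comparison of a sweep with a path issuing from a solution is due to Mishchenko, Khaled and Richtárik [16, 17], who obtained a cubic error term for smooth convex sums. Cube summable steps also appear in the stationarity results of [19]. The error term $\beta^{2/(1-\theta)}$ for Hölder gradients appears in Lei and Ying [11]. To our knowledge, the resulting norm convergence theorem, its converses, and Theorem 2.6 are new.

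We now collect the lemmas that we need. The first is stated in [21] for self-mappings, but its proof only subdivides segments in the domain.

**Lemma 1.1** ([21]). *A Meir–Keeler contraction $f:C\to H$ is nonexpansive, and each $\epsilon>0$ admits $\kappa\in(0,1)$ such that $\|f(x)-f(p)\|\le\kappa\|x-p\|$ for all $x,p\in C$ with $\|x-p\|\ge\epsilon$. For such $x,p$ it follows that*
$$\langle f(x)-x,x-p\rangle\le\langle f(p)-p,x-p\rangle-(1-\kappa)\epsilon^2.\tag{1.8}$$

**Lemma 1.2.** *Let $\alpha_n\in(0,1]$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $c>0$ and $d_n\ge0$.*

(a) *If $\{d_n\}$ is negligible and $a_{n+1}\le\max\{a_n-c\alpha_n+d_n,\ r\}$ for large $n$, then $\limsup a_n\le r$.*

(b) *If $s_n\to s\in\mathbb R$ and $s_{n+1}\ge\alpha_ns+(1-\alpha_n)(s_n+cd_n)$ for large $n$, then $\{d_n\}$ is negligible.*

*Proof.* (a) Fix $\eta\in(0,c)$ and a large $N$ as in (1.7). By induction, $a_{n+1}$ is at most the largest of the numbers
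$$a_N+\sum_{k=N}^n(d_k-c\alpha_k),\qquad r+\sum_{k=l}^n(d_k-c\alpha_k)\quad(N<l\le n+1).$$
The first tends to $-\infty$, and the others are at most $r+\eta$.

(b) For large $k$ we have $\frac c2d_k\le s_{k+1}-s_k+\alpha_k|s_k-s|$. Summing from $l$ to $n$ gives (1.7). □

For $F_1,\dots,F_m$ satisfying (1.3), put $F=\sum_iF_i$ and
$$\Omega=\{z\in C:\ \langle Fz,y-z\rangle\ge0\ \ \forall y\in C\}.$$
By Minty's lemma, a point $z\in C$ belongs to $\Omega$ exactly when $\langle Fy,y-z\rangle\ge0$ for all $y\in C$. Hence $\Omega$ is closed and convex.

**Lemma 1.3.** *Let $p\in\Omega$ and $w=Fp$.*

(a) *Each $F_i$ is constant on $\Omega$. In particular, $\Omega=C\cap\bigcap_iF_i^{-1}(0)$ if the latter set is nonempty.*

(b) *If $z_k\in C$, $z_k\rightharpoonup z$, $Fz_k\to w$ and $\langle w,z_k-p\rangle\to0$, then $z\in\Omega$.*

*Proof.* For $z\in\Omega$ we have $\langle Fz-Fp,z-p\rangle\le0$, so (1.3) gives (a). In (b) we have $z\in C$, and for $y\in C$,
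$$\langle Fy,y-z\rangle=\lim_k\langle Fy,y-z_k\rangle\ge\lim_k\langle Fz_k,y-z_k\rangle=\langle w,y-p\rangle\ge0.\qquad\square$$

Our main example is the following. Let $e_1,e_2,e_3\in\mathbb R^2$ be unit vectors with sum zero, and let $e_i^\perp$ be $e_i$ rotated by $\pi/2$. Define three circular cones in $\mathbb R^2\times\mathbb R$ and a ray by
$$K_i=\{(\xi,s):\ s\ge0,\ \langle\xi,e_i\rangle\ge1,\ \langle\xi,e_i^\perp\rangle^2\le2s(\langle\xi,e_i\rangle-1)\},\qquad\Lambda=\{(0,s):s\ge0\}.$$

**Lemma 1.4.** *The set of minimizers of $\sum_i\operatorname{dist}(\cdot,K_i)^2$ on $\mathbb R^3$ is $\Lambda$. Let $x_n\to z\in\Lambda$ and $0<\beta_n\to0$, and let $y_n^3$ result from $x_n$ by a sweep with $F_i=I-P_{K_i}$, in any order. Then there is $c>0$ such that the last coordinate of $y_n^3-x_n$ is at least $c\beta_n^3$ for large $n$.*

*Proof.* The distances $d_i$ from $(\xi,s)$ to $K_i$ satisfy $d_i\ge1-\langle\xi,e_i\rangle$. Hence $\sum d_i\ge3$ and $\sum d_i^2\ge3$. Equality holds in the latter exactly when $\xi=0$ and all $d_i=1$, that is, on $\Lambda$.

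The isometry $(\xi,s)\mapsto(\langle\xi,e_i^\perp\rangle,\langle\xi,e_i\rangle-1,s)$ maps $K_i$ onto the self-dual cone $K=\{k:k_1^2\le2k_2k_3,\ k_2,k_3\ge0\}$. By Moreau's decomposition, the image of $x=(\xi,s)$ equals $k-k'$, where $k,k'\in K$ and $\langle k,k'\rangle=0$. Moreover,
$$-F_ix=(k_1'e_i^\perp+k_2'e_i,\ k_3').$$
As $x\to z=(0,\bar s)$, we have $k\to(0,0,\bar s)$ and $k'\to(0,1,0)$.

Orthogonality gives $k_2k_2'\le|k_1k_1'|$, and so $k_1^2k_2'\le2k_3|k_1k_1'|$. Near $z$ it follows that
$$|\langle\xi,e_i^\perp\rangle|=|k_1-k_1'|\le(1+2k_3/k_2')|k_1'|.$$
Consequently there is $c_0>0$ such that, near $z$,
$$k_3'\ge\frac{(k_1')^2}{2k_2'}\ge c_0\langle\xi,e_i^\perp\rangle^2.\tag{1.9}$$

Let the $n$th sweep have the order $(i,j,l)$, and let $\xi^0,\xi^1,\xi^2$ be the planar parts of $y_n^0,y_n^1,y_n^2$. Then $\xi^1=\xi^0+\beta_ne_i+o(\beta_n)$ and $\xi^2=\xi^0-\beta_ne_l+o(\beta_n)$. Since $e_1^\perp+e_2^\perp+e_3^\perp=0$,
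$$\langle\xi^0,e_i^\perp\rangle+\langle\xi^1,e_j^\perp\rangle+\langle\xi^2,e_l^\perp\rangle=\beta_n\langle e_i,e_j^\perp\rangle+o(\beta_n)=\pm\tfrac{\sqrt3}2\beta_n+o(\beta_n).$$
For large $n$, the squares of the three terms on the left therefore add up to at least $\beta_n^2/5$. By (1.9), the sweep raises the last coordinate by at least $c_0\beta_n^3/5$. □

For a closed convex set $Q\subset\mathbb R^d$ and $z\in Q$, let $L_z(Q)$ be the linear space of all $h$ such that $z\pm th\in Q$ for some $t>0$. We call $Q$ *locally cylindrical* if, for every $z\in Q$, the sets $Q$ and $Q+L_z(Q)$ coincide in a neighborhood of $z$. This notion is closely related to the locally nonconical sets of [1]. The next lemma rests on Rockafellar's idea of faithful convexity [20]. It covers polyhedra, ellipsoids and their finite intersections.

**Lemma 1.5.** *If $g_1,\dots,g_k:\mathbb R^d\to\mathbb R$ are convex and real analytic, then $Q=\{x:g_j(x)\le0\ \forall j\}$ is locally cylindrical.*

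*Proof.* Let $z\in Q$ and $h\in L_z(Q)$. If $g_j(z)=0$, then by convexity $g_j(z+th)=0$ for small $|t|$, and by analyticity for all $t$. A finite convex function that is constant on a line is constant on every parallel line. Thus $g_j\le0$ on $Q+L_z(Q)$. The remaining inequalities are strict at $z$ and hold near $z$. □

## 2. Main results

We call $F_1,\dots,F_m$ *compatible* if $m=1$ or if they have a common zero in $C$. Put
$$\delta_n=\begin{cases}0,&\text{if the operators are compatible and }\theta=1,\\ \beta_n^{2/(1-\theta)},&\text{if they are compatible and }\theta<1,\\ \beta_n^{2+\theta},&\text{otherwise.}\end{cases}$$

**Theorem 2.1.** *Let $F_1,\dots,F_m:D\to H$ be inverse strongly monotone of order $\theta\in(0,1]$ with $\Omega\ne\emptyset$, and let $f:C\to H$ be a Meir–Keeler contraction. Assume that $\{\alpha_n\},\{\beta_n\}\subset(0,1]$ satisfy* (i)–(iii) *and*

(iv) *$\{\delta_n\}$ is negligible.*

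*Then every sequence generated by* (1.6) *converges in norm to the unique point $x^*=P_\Omega f(x^*)$, that is, to the unique $x^*\in\Omega$ with*
$$\langle f(x^*)-x^*,x^*-x\rangle\ge0,\qquad\forall x\in\Omega.$$

*Proof.* The mapping $P_\Omega f$ is a Meir–Keeler contraction of $C$, so it has a unique fixed point $p=x^*$. Take one constant $\nu$ for all the operators. Put $w_i=F_ip$, $w=Fp$ and $a_n=\|x_n-p\|^2$. Let $\sigma$ be the maximum of $\|\sum_{i\in I}w_i\|$ over all proper subsets $I$ of $\{1,\dots,m\}$, including the empty one. By Lemma 1.3(a), $\sigma=0$ in the compatible case.

*We first estimate one sweep.* Define
$$z_n^0=p,\qquad z_n^j=z_n^{j-1}-\beta_nw_{\pi_n(j)},\qquad g_n^j=F_{\pi_n(j)}y_n^{j-1}-w_{\pi_n(j)}.$$
Then $y_n^j-z_n^j=y_n^{j-1}-z_n^{j-1}-\beta_ng_n^j$ and $\|z_n^{j-1}-p\|\le\sigma\beta_n$. Writing $t=\|g_n^j\|$ and applying (1.3) to $y_n^{j-1}$ and $p$, we get
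$$\|y_n^j-z_n^j\|^2\le\|y_n^{j-1}-z_n^{j-1}\|^2-2\nu\beta_nt^q+2\sigma\beta_n^2t+\beta_n^2t^2.$$

The quantity $2\sigma\beta_n^2t-\frac\nu2\beta_nt^q$ is positive only if $t<(4\sigma\beta_n/\nu)^\theta$. So it is at most $2\sigma(4\sigma/\nu)^\theta\beta_n^{2+\theta}$.

If $\theta=1$, the quantity $\beta_n^2t^2-\frac\nu2\beta_nt^q$ is nonpositive once $\beta_n\le\nu/2$. If $\theta<1$, it is positive only if $t<(2\beta_n/\nu)^{\theta/(1-\theta)}$, so it is at most a constant times $\beta_n^{2/(1-\theta)}\le\beta_n^{2+\theta}$.

Put $v_n=y_n^m+\beta_nw$. Since $z_n^m=p-\beta_nw$, summation over $j$ gives a constant $M$ such that, for large $n$,
$$\|v_n-p\|^2\le a_n-\nu\beta_n\sum_{j=1}^m\|g_n^j\|^q+M\delta_n.\tag{2.1}$$
With $u_n=\alpha_nf(x_n)+(1-\alpha_n)v_n$ we have $x_{n+1}=P_C[u_n-(1-\alpha_n)\beta_nw]$. Hence (1.1) yields
$$a_{n+1}\le\|u_n-p\|^2-2(1-\alpha_n)\beta_n\langle w,x_{n+1}-p\rangle,\tag{2.2}$$
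where $\langle w,x_{n+1}-p\rangle\ge0$ because $p\in\Omega$.

*Next we prove boundedness.* By (2.1), (2.2) and convexity,
$$a_{n+1}\le\alpha_n\|f(x_n)-p\|^2+(1-\alpha_n)a_n+M\delta_n.$$
By Lemma 1.1 there is $R$ such that $\|f(x)-p\|^2\le\|x-p\|^2-1$ whenever $\|x-p\|^2\ge R$. Thus $a_{n+1}\le a_n-\alpha_n+M\delta_n$ if $a_n\ge R$, while $a_{n+1}$ is bounded by a fixed constant if $a_n<R$. By Lemma 1.2(a), $\{x_n\}$ is bounded. The $F_i$ are bounded on bounded sets, so
$$y_n^j-x_n\to0,\qquad u_n-x_n\to0,\qquad x_{n+1}-x_n\to0.\tag{2.3}$$

*We now prove convergence.* Put
$$E_n=\frac\nu2\sum_{j=1}^m\|g_n^j\|^q+\langle w,x_{n+1}-p\rangle\ge0.$$
By (1.2), $\|u_n-p\|^2\le(1-\alpha_n)^2\|v_n-p\|^2+2\alpha_n\langle f(x_n)-p,u_n-p\rangle$. Together with (2.1)–(2.3), this gives, for large $n$,
$$a_{n+1}\le a_n+2\alpha_n\langle f(x_n)-x_n,x_n-p\rangle-\beta_nE_n+M\delta_n+o(\alpha_n).\tag{2.4}$$
In the manner of [13, 22], consider
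$$r_n=2\langle f(p)-p,x_n-p\rangle-\frac{\beta_n}{\alpha_n}E_n.$$
We claim that $\limsup r_n\le0$. Otherwise $r_{n_k}\ge\eta>0$ along a subsequence with $x_{n_k}\rightharpoonup z$. By (iii), $E_{n_k}\to0$. Hölder continuity and (2.3) then give $Fx_{n_k}\to w$ and $\langle w,x_{n_k}-p\rangle\to0$. Lemma 1.3(b) shows that $z\in\Omega$. Hence $\eta\le2\langle f(p)-p,z-p\rangle\le0$, a contradiction.

Fix $\epsilon>0$, take $\kappa$ from Lemma 1.1, and let $n$ be large. If $a_n\ge\epsilon^2$, then (1.8), (2.4) and the claim give
$$a_{n+1}\le a_n-(1-\kappa)\epsilon^2\alpha_n+M\delta_n.$$
If $a_n<\epsilon^2$, then $a_{n+1}\le2\epsilon^2$ by (2.3). Lemma 1.2(a) gives $\limsup a_n\le2\epsilon^2$. Since $\epsilon$ is arbitrary, $x_n\to p$. □

By Lemma 1.3(a), the case $m=1$ of the following corollary contains Theorems 2.1, 2.4 and 2.6 of [22].

**Corollary 2.2.** *If the operators in Theorem 2.1 are compatible and of order $1$, then* (i)–(iii) *alone imply $x_n\to x^*$.*

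We next show that neither exponent in (iv) can be raised, even in the plane.

**Theorem 2.3.** *Let $\theta\in(0,1]$, $C=D=\{(\xi,s)\in\mathbb R^2:s\ge1\}$ and $f\equiv(0,1)$.*

(a) *For each $m\ge2$ there are inverse strongly monotone operators $F_1,\dots,F_m$ of order $\theta$, with $x^*=(0,1)$, that have the following property. If* (i)–(iii) *hold and* (1.6) *converges to $x^*$ for some $x_1$ and some $\{\pi_n\}$, then $\{\beta_n^{2+\theta}\}$ is negligible.*

(b) *For $\theta<1$ there is an inverse strongly monotone operator $F$ of order $\theta$, with $x^*=(0,1)$ and $Fx^*=0$, that has the following property. If* (i)–(iii) *hold, all $\alpha_n<1$, $\beta_{n+1}/\beta_n\to1$, and* (1.5) *converges to $x^*$ for every $x_1$, then $\{\beta_n^{2/(1-\theta)}\}$ is negligible.*

*Proof.* Let $h(\gamma)=|\gamma|^q/q$. For $x=(\xi,s)\in D$ put
$$\gamma=\operatorname{sgn}(\xi)\min\{1,|\xi/s|^\theta\},\qquad Gx=(\gamma,-h(\gamma)).$$
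The number $\gamma$ maximizes $t\mapsto t\xi-sh(t)$ on $[-1,1]$. If $\bar\gamma$ corresponds to another point $\bar x\in D$, then $(\xi-sh'(\gamma))(\gamma-\bar\gamma)\ge0$. Since $s\ge1$ and $h$ is convex,
$$\langle Gx-G\bar x,x\rangle\ge h(\bar\gamma)-h(\gamma)-h'(\gamma)(\bar\gamma-\gamma).$$
Adding the symmetric inequality gives
$$\langle Gx-G\bar x,x-\bar x\rangle\ge(h'(\gamma)-h'(\bar\gamma))(\gamma-\bar\gamma)\ge2^{2-q}|\gamma-\bar\gamma|^q.$$
Also $\|Gx-G\bar x\|\le\sqrt2|\gamma-\bar\gamma|$, so $G$ satisfies (1.3).

In both parts $F$ will be a positive multiple of $G$. Thus $\Omega=\{0\}\times[1,\infty)$ and $x^*=(0,1)$. No step of a sweep lowers the second coordinate, so all points stay in $D$ and $P_C$ has no effect. Write $x_n=(\xi_n,s_n)$.

(a) Take $F_1=G+(1,0)$, $F_2=G-(1,0)$ and $F_i=0$ for $i>2$. Suppose that $x_n\to x^*$. For large $n$, the two points at which $F_1$ and $F_2$ are evaluated satisfy $|\gamma|\le1/2$ and $s\le2$. Their first coordinates therefore differ by at least $\beta_n/2$. At one of them $|\xi|\ge\beta_n/4$, and there $h(\gamma)\ge(\beta_n/8)^{1+\theta}/q$. Hence, for some $c>0$,
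$$s_{n+1}\ge\alpha_n+(1-\alpha_n)(s_n+c\beta_n^{2+\theta}),$$
and Lemma 1.2(b) applies.

(b) Take $F=G$. Put $\ell_n=(\beta_ns_n^{-\theta})^{1/(1-\theta)}\le1$ and $t_n=|\xi_n|/\ell_n$. If $t_n\le1$, then (1.5) gives
$$t_{n+1}=\lambda_n(t_n^\theta-t_n),\qquad\lambda_n=(1-\alpha_n)\ell_n/\ell_{n+1}>0.$$
Since $1-\alpha_n\le s_{n+1}/s_n\le1+\beta_n$, the numbers $\lambda_n$ are bounded and tend to $1$, uniformly in $x_1$.

Let $\mu=\max_{[0,1]}(t^\theta-t)<1$ and fix $\tau\in(\mu,1)$. Choose $N$, independent of $x_1$, such that $1/2\le\lambda_n\le\tau/\mu$ for $n\ge N$. Then choose $x_1$ with $t_1>0$ so small that $t_1,\dots,t_N\in(0,\tau]$. By induction,
$$\tfrac12(1-\tau^{1-\theta})\,t_n^\theta\le t_{n+1}\le\tau,\qquad n\ge N.$$
As $\theta<1$, this implies $\inf t_n>0$. By hypothesis $s_n\to1$. The step $-\beta_nGx_n$ therefore raises the second coordinate by
$$\frac{\beta_n}q\Big(\frac{t_n\ell_n}{s_n}\Big)^{1+\theta}\ge c\beta_n^{2/(1-\theta)}$$
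for some $c>0$. Lemma 1.2(b) finishes the proof. □

*Remark 2.4.* Let $\alpha_n=(n+1)^{-a}$ and $\beta_n=(n+1)^{-b}$ with $0<b<a\le1$. Then $\{\beta_n^r\}$ is negligible exactly when $rb>a$. For a fixed $m\ge2$, convergence to $x^*$ for all solvable problems of order $\theta$ is thus equivalent to $b>a/(2+\theta)$. For $m=1$ it is equivalent to $b>a(1-\theta)/2$. Both ranges include steps that are not square summable.

We turn to problem (1.4). In the next two theorems, (1.6) is used with $D=H$ and $F_i=A_i^*(I-P_{Q_i})A_i$, so that $\Omega=\Gamma$.

**Theorem 2.5.** *Let $\{\alpha_n\},\{\beta_n\}\subset(0,1]$ satisfy* (i)–(iii). *The following statements are equivalent.*

(a) *$\{\beta_n^3\}$ is negligible.*

(b) *For every problem* (1.4) *with $\Gamma\ne\emptyset$, every Meir–Keeler contraction $f$, every $x_1$ and all $\{\pi_n\}$, the sequence* (1.6) *converges in norm to $x^*=P_\Gamma f(x^*)$.*

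(c) *For $H=\mathbb R^3$, $C$ the closed unit ball, $A_i=I$, $Q_i=K_i$ $(i=1,2,3)$ and $f\equiv0$, the sequence* (1.6) *converges to $0$ for some $x_1$ and some $\{\pi_n\}$.*

*Proof.* Theorem 2.1 shows that (a) implies (b). For the data in (c), Lemma 1.4 gives $\Gamma=C\cap\Lambda$, so $x^*=0$. Thus (b) implies (c).

Assume (c). Then $y_n^3\to0$, so $x_{n+1}=(1-\alpha_n)y_n^3$ for large $n$. By Lemma 1.4, the last coordinate $s_n$ of $x_n$ eventually satisfies $s_{n+1}\ge(1-\alpha_n)(s_n+c\beta_n^3)$. Lemma 1.2(b) gives (a). □

The example in (c) is finite dimensional and has a bounded solution set. In that setting the cubic condition disappears when all the sets are locally cylindrical.

**Theorem 2.6.** *Let $H,H_1,\dots,H_m$ be finite dimensional, let $C,Q_1,\dots,Q_m$ be locally cylindrical, and let $\Gamma$ be nonempty and bounded. Let $f:C\to H$ be a Meir–Keeler contraction. If $\{\alpha_n\},\{\beta_n\}\subset(0,1]$ satisfy* (i)–(iii), *then every sequence generated by* (1.6) *converges to $x^*=P_\Gamma f(x^*)$.*

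*Proof.* *We first show that $\rho_n=\operatorname{dist}(x_n,\Gamma)\to0$.* Since $\Gamma$ is bounded and $f,F_i$ are Lipschitz,
$$x_{n+1}=P_C[x_n-\beta_n\nabla\varphi(x_n)+\zeta_n],\qquad\|\zeta_n\|=O(\alpha_n+\beta_n^2)(1+\rho_n).$$
Let $\varphi_*=\min_C\varphi$. Comparing $x_{n+1}$ with $P_\Gamma x_n$ and using the convexity of $\varphi$, we obtain
$$\rho_{n+1}^2\le\rho_n^2-2\beta_n(\varphi(x_n)-\varphi_*)+o(\beta_n)(1+\rho_n)^2.$$
Fix $\epsilon>0$. The function $\sqrt\varphi-\sqrt{\varphi_*}$ is convex and vanishes on $\Gamma$. It has a positive lower bound on the compact set $\{x\in C:\operatorname{dist}(x,\Gamma)=\epsilon\}$. Convexity along the segment from $P_\Gamma x_n$ to $x_n$ thus gives $c_\epsilon>0$ with
$$\varphi(x_n)-\varphi_*\ge\big(\sqrt{\varphi(x_n)}-\sqrt{\varphi_*}\big)^2\ge c_\epsilon\rho_n^2\qquad\text{whenever }\rho_n\ge\epsilon.$$
Hence $\rho_{n+1}^2\le\max\{\rho_n^2-c_\epsilon\epsilon^2\beta_n,\ 2\epsilon^2\}$ for large $n$. Since $\sum\beta_n=\infty$ and $\epsilon$ is arbitrary, $\rho_n\to0$. In particular, $\{x_n\}$ is bounded. The points $y_n^j$, $x_{n+1}$ and $\tilde x_n=\alpha_nf(x_n)+(1-\alpha_n)y_n^m$ all differ from $x_n$ by $o(1)$.

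*Next we control the motion along $\Gamma$.* Let $z$ lie in the relative interior of $\Gamma$, let $L=\operatorname{span}(\Gamma-z)$, and let $\Pi$ be the orthogonal projection onto $L$. Put $A_0=I$, $Q_0=C$ and $F_0=I-P_C$. We claim that there is $c>0$ such that
$$\langle\Pi F_iy,y-z\rangle\ge c\|\Pi F_iy\|\qquad\text{if }\operatorname{dist}(y,\Gamma)\le c,\quad i=0,\dots,m.\tag{2.5}$$
For $x\in\Gamma$, firm nonexpansiveness gives
$$\sum_{i=1}^m\|(I-P_{Q_i})A_ix-(I-P_{Q_i})A_iz\|^2\le\langle Fx-Fz,x-z\rangle\le0.$$
So, with $z_i=P_{Q_i}A_iz$, we have $P_{Q_i}A_ix=z_i+A_i(x-z)$ on $\Gamma$. This also holds for $i=0$. It follows that $A_iL\subset L_{z_i}(Q_i)$, and that the Lipschitz mapping $y\mapsto P_{Q_i}A_iy-A_i\Pi(y-z)$ equals $z_i$ on $\Gamma$.

Let $\operatorname{dist}(y,\Gamma)\le c$, $h\in L$ and $\|h\|\le c$. The point
$$P_{Q_i}A_iy-A_i\big(\Pi(y-z)-h\big)$$
belongs to $Q_i+L_{z_i}(Q_i)$ and lies within $3c\|A_i\|$ of $z_i$. As $Q_i$ is locally cylindrical, it belongs to $Q_i$ if $c$ is small. Then (1.1), applied to $Q_i$, gives $\langle F_iy,\Pi(y-z)-h\rangle\ge0$. Maximizing over $h$ proves (2.5).

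If $\operatorname{dist}(y,\Gamma)\le c$, $t\ge0$ and $t\|F_iy\|\le2c$, expanding the square and using (2.5) gives
$$\|\Pi(y-tF_iy-z)\|\le\|\Pi(y-z)\|.$$
For large $n$ this applies to every step of the sweep. It also applies to the final projection, with $i=0$ and $t=1$. Therefore
$$\|\Pi(y_n^m-z)\|\le\|\Pi(x_n-z)\|,\qquad\|\Pi(x_{n+1}-z)\|\le\|\Pi(\tilde x_n-z)\|.\tag{2.6}$$
Put $b_n=\|\Pi(x_n-z)\|^2$. Since $\rho_n\to0$, we have $\Pi(x_n-z)=x_n-z+o(1)$. From (1.2) and (2.6) we get
$$b_{n+1}\le b_n+2\alpha_n\langle f(x_n)-x_n,x_n-z\rangle+o(\alpha_n).\tag{2.7}$$

*It remains to choose $z$.* Fix $\epsilon>0$ and take $\kappa$ from Lemma 1.1. The relative interior is dense in $\Gamma$, so we can arrange that
$$\|z-x^*\|\le\epsilon,\qquad\|z-x^*\|\sup_n\|f(x_n)-x_n\|\le\tfrac14(1-\kappa)\epsilon^2.$$
Also $\limsup\langle f(x^*)-x^*,x_n-x^*\rangle\le0$, because $\rho_n\to0$. Let $n$ be large. If $\|x_n-x^*\|\ge\epsilon$, then (1.8) and (2.7) give $b_{n+1}\le b_n-(1-\kappa)\epsilon^2\alpha_n$. Otherwise $b_{n+1}\le9\epsilon^2$. Lemma 1.2(a) yields $\limsup b_n\le9\epsilon^2$. Hence $\limsup\|x_n-x^*\|\le4\epsilon$, and $x_n\to x^*$. □

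Our last theorem concerns the method without viscosity. Among vanishing nonsummable relaxations, it identifies those for which underrelaxed cyclic projections converge weakly whenever a least squares solution exists: they are exactly the cube summable ones.

**Theorem 2.7.** *In* (1.6), *let $\alpha_n=0$, $\beta_n\in(0,1]$, $\beta_n\to0$ and $\sum\beta_n=\infty$.*

(a) *If the operators are as in Theorem 2.1 and $\sum\delta_n<\infty$, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

(b) *If $C=\mathbb R^3$, $F_i=I-P_{K_i}$ $(i=1,2,3)$ and $\sum\beta_n^3=\infty$, then $\{x_n\}$ diverges for every $x_1$ and all $\{\pi_n\}$.*

(c) *If problem* (1.4) *is as in Theorem 2.6, then $\{x_n\}$ converges to a point of $\Gamma$.*

*Proof.* (a) Inequalities (2.1) and (2.2) hold for any $p\in\Omega$, and give $a_{n+1}\le a_n-\beta_nE_n+M\delta_n$ for large $n$. Hence $\|x_n-p\|$ converges, $\sum\beta_nE_n<\infty$, and $\|x_{n+1}-x_n\|=O(\beta_n)$.

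The function $\psi(x)=\|Fx-w\|+\langle w,x-p\rangle$ is nonnegative and uniformly continuous on $C$. Fix $\eta>0$. By (2.3), $E_n$ is bounded away from zero for those large $n$ with $\psi(x_n)\ge\eta$. The sum of $\beta_n$ over these indices is therefore finite.

On the other hand, by uniform continuity, each index with $\psi(x_n)\ge2\eta$ starts a run of such indices whose steps add up to at least a fixed positive number. So there are only finitely many indices with $\psi(x_n)\ge2\eta$. Thus $\psi(x_n)\to0$, and all weak cluster points lie in $\Omega$ by Lemma 1.3(b). Since $\|x_n-p\|$ converges for every $p\in\Omega$, Opial's lemma [3] gives weak convergence.

(b) Suppose that $x_n\to z$. Then $x_{n+1}-x_n=-\beta_n(Fz+o(1))$, and $\sum\beta_n=\infty$ forces $Fz=0$. Hence $z\in\Lambda$. By Lemma 1.4 the last coordinate of $x_n$ tends to infinity, a contradiction.

(c) The proofs of $\rho_n\to0$ and of (2.6) remain valid for $\alpha_n=0$. They show that $\|x_n-z\|$ converges for every $z$ in the relative interior of $\Gamma$, and so, by density, for every $z\in\Gamma$. Taking for $z$ a cluster point of $\{x_n\}$, we obtain $x_n\to z$. □
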